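\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Contiguity Determines the Cost of Sampling\\ from the Continuous Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wu sample from the continuous random energy model (CREM) at high temperature by showing that the subtree below a Gibbs-distributed vertex is contiguous to a fresh subtree. We prove that a quantitative form of this property is necessary for every efficient algorithm, and is sufficient on its own.

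Take a binary tree of depth $N$ with independent edge energies whose law depends only on the depth, at any positive temperature. Let $R$ be the largest likelihood ratio between the two subtree laws along the path to a Gibbs sample. The least expected total variation error achievable with $q$ queries is $\PP(R>q)$, up to an additive $\eta$ in the error and a factor $\mathrm{poly}(N/\eta)$ in $q$. A single particle filter, which does not know the law of the disorder, attains this bound in every such model.

We give two applications to Gaussian disorder. When the variance per level is bounded, we find an explicit necessary and sufficient condition for sampling to error $\ep$ with $\mathrm{poly}(N/\ep)$ queries. For the branching random walk, the optimal error with $\exp(z\beta_c\sqrt N)$ queries converges to the tail of the Kolmogorov distribution when $\beta=\beta_c$, and to the tail of the maximum of a Brownian excursion when $\beta>\beta_c$.
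\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The continuous random energy model \cite{DS88,BK04} is a spin glass whose correlations are given by a tree. An algorithm learns the energies only by querying them, so in this model one can hope to prove lower bounds against all algorithms.

Lee and Wu \cite{LW24} showed that at high temperature its Gibbs measure can be sampled in total variation (TV) distance in polynomial time. Their sequential sampler has to cope with a selection effect. Once the first coordinates are drawn correctly, the remaining subtree is biased towards having a large partition function. They control this bias by a contiguity estimate. In this paper we ask whether a better algorithm could do without such an estimate. We show that it cannot, and that the size of the bias determines the query complexity of sampling up to polynomial factors.

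\subsection{The continuous random energy model and its tilts}

Let $\mathbb T_N$ be the set of binary strings of length at most $N$, with root $\phi$. We write $|v|$ for the length of $v$ and $v[n]$ for its prefix of length $n$. Throughout, $N\ge2$.

\begin{df}
A \textbf{tree model} consists of an inverse temperature $\beta>0$ and independent real random variables $(Y_v)_{v\in\mathbb T_N\setminus\{\phi\}}$, where the law of $Y_v$ depends only on $|v|$. The energies, weights and partition functions are
\[
X_v=\sum_{n=1}^{|v|}Y_{v[n]},\qquad w_v=e^{\beta X_v},\qquad
Z^v=\sum_{|u|=N,\ u[|v|]=v}\frac{w_u}{w_v},\qquad Z=Z^\phi .
\]
The \textbf{Gibbs measure} on the leaves is $\mu(u)=w_u/Z$.

The \textbf{CREM} is the case $Y_v\sim\mathcal N(0,a(|v|)-a(|v|-1))$, where $a$ is non-decreasing and $a(0)=0$. It has covariance function $A$ if $a(n)=NA(n/N)$, with $A(0)=0$ and $A(1)=1$. The case $A(x)=x$ is the \textbf{branching random walk}.
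\end{df}

We impose no moment or regularity assumption on a tree model. Let $\omega^v=(Y_{vy})_{y\ne\phi}$ denote the disorder strictly below $v$, and note that $Z^v$ is a function of $\omega^v$.

\begin{df}
Draw the disorder, and then a leaf $U\sim\mu$. For $0\le n\le N$, let $\PP_n$ be the law of $\omega^v$ for a fixed vertex $v$ of depth $n$. The \textbf{tilted law} $\QQ_n$ is the law of $\omega^{U[n]}$. Its density with respect to $\PP_n$ is a function $f_n$ of the partition function of the subtree (Lemma~\ref{l:density}). The \textbf{maximal tilt} is the random variable
\[
R=\max_{0\le n<N}f_n\big(Z^{U[n]}\big).
\]
\end{df}

A $q$-query algorithm adaptively reads at most $q$ of the values $X_v$, $v\in\mathbb T_N$, and outputs a leaf. It may be randomized, may know the law of the model, and has unlimited computing power. Its \textbf{output law} $\nu$ is the conditional law of the output given the disorder. Define
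\[
\err(q)=\inf\ \E\,\TV(\nu,\mu),
\]
where the infimum is over all $q$-query algorithms. By Markov's inequality, expected error $\ep\delta$ gives error at most $\ep$ with probability $1-\delta$, which is the form of guarantee used in \cite{LW24}.

\subsection{Main results}

Our main theorem identifies the optimal error with the tail of the maximal tilt. We write $\wh\mu_K$ for the output law of Algorithm~\ref{a:main} with width $K$. This algorithm makes at most $2NK$ queries and $O(NK\ln K)$ operations on real numbers.

\begin{thm}\label{t:main}
For every tree model, $L\ge1$ and $0<\eta<1$, the following hold.
\begin{enumerate}
\item For every $q\ge0$, $\ \err(q)\ge\PP(R>L)-N(q+1)/L$.
\item If $K\ge1+72N^2L/\eta^3$, then $\E\,\TV(\wh\mu_K,\mu)\le\PP(R>L)+\eta$.
\end{enumerate}
\end{thm}

Both budgets are linear in $L$. The theorem therefore gives the leading constant in the exponent when the cost is superpolynomial. It also characterizes polynomial cost.

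\begin{cor}\label{c:equiv}
For a sequence of tree models, one for each $N$, the following are equivalent.
\begin{enumerate}
\item (Efficient sampling) There is $C$ such that $\err((N/\ep)^C)\le\ep$ for all $N$ and all $0<\ep<1$.
\item (Polynomial contiguity) There are $c,C>0$ such that for all $N$, all $n\le N$ and all events $E$,
\begin{equation}\label{e:contig}
\QQ_n(E)\le N^C\,\PP_n(E)^c .
\end{equation}
\end{enumerate}
When they hold, Algorithm~\ref{a:main} reaches expected error $\ep$ with width $(N/\ep)^{O(1)}$.
\end{cor}

Condition \eqref{e:contig} is the conclusion of \cite[Lemma 4.5(2)]{LW24}. So the polynomial-time guarantee of Lee and Wu extends exactly as far as that lemma does. Their reduction \cite[Lemma 4.6]{LW24} also assumes an algorithm for approximating partition functions. The corollary shows that this assumption can be dropped.

\begin{algorithm}[h!]
\caption{Priority sampler}\label{a:main}
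\begin{algorithmic}[1]
\State \textbf{Input:} query access to $(X_v)$, inverse temperature $\beta$, depth $N$, integer width $K\ge2$.
\State Let $B_0=\{\phi\}$ and $\wh w_\phi=1$.
\For{$n=1$ to $N$}
\State Let $C_n$ be the set of children of vertices in $B_{n-1}$.
\State For $v\in C_n$, query $X_v$ and set $x_v=\wh w_{v[n-1]}e^{\beta Y_v}$.
\State Give $v$ the priority $x_v/\zeta_v$, where the $\zeta_v$ are independent and uniform on $(0,1)$.
\State Let $\tau$ be the $(K+1)$-th largest priority, or $0$ if $|C_n|\le K$.
\State Let $B_n=\{v\in C_n:x_v/\zeta_v>\tau\}$, and set $\wh w_v=\max\{x_v,\tau\}$ for $v\in B_n$.
\EndFor
\State \textbf{Output:} $u\in B_N$ with probability $\wh w_u/\wh Z$, where $\wh Z=\sum_{v\in B_N}\wh w_v$.
\end{algorithmic}
\end{algorithm}

The same algorithm remains optimal when the budget is too small for any TV guarantee. To state this, define the hockey-stick divergences
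\[
D_\gamma(\nu\|\mu)=\sum_u\big(\nu(u)-\gamma\mu(u)\big)_+,\qquad\gamma\ge0 .
\]
The case $\gamma=1$ is the TV distance, and together they determine every $f$-divergence.

\begin{thm}[Universal optimality]\label{t:universal}
Consider any tree model and any $q$-query algorithm, with output law $\nu$. If $0<\eta<1$ and $K\ge1+72N^2(q+1)/\eta^3$, then
\[
\E\sup_{\gamma\ge0}\big[D_\gamma(\wh\mu_K\|\mu)-D_\gamma(\nu\|\mu)\big]\le\eta
\qquad\text{and}\qquad
\tfrac12\,\E\big|\wh Z/Z-1\big|\le\E\,\TV(\nu,\mu)+\eta .
\]
For a CREM with $a(N)=N$ we also have, with a universal constant $C$,
\[
\E\,\KL(\wh\mu_K\|\mu)\le\E\,\KL(\nu\|\mu)+C(1+\beta)N\sqrt\eta .
\]
\end{thm}

Thus backtracking and knowledge of the covariance can save at most a factor $\mathrm{poly}(N/\eta)$. The second bound says that whenever sampling is possible, so is approximating $Z$.

We next evaluate the criterion for Gaussian disorder. The variance profile may depend on $N$ and need not have a scaling limit.

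\begin{thm}\label{t:window}
Fix $\beta,\Lambda>0$. For each $N$, consider a CREM with $a(n)-a(n-1)\le\Lambda$ for all $n$. The conditions of Corollary~\ref{c:equiv} hold if and only if there are $c,C>0$ such that
\begin{equation}\label{e:window}
\beta^2\big(a(n+m)-a(n)\big)\le(2\ln2-c)\,m+C\ln N
\end{equation}
for all $N$ and all $0\le n\le n+m\le N$.
\end{thm}

\begin{rem}
Let $A$ be a fixed covariance function with Lipschitz constant $a_{\max}<\infty$. Dividing \eqref{e:window} by $N$ and letting $N\to\infty$ shows that it holds exactly when $\beta<\beta_{\min}:=\sqrt{2\ln2/a_{\max}}$. This is the range of \cite[Theorem 1.4]{LW24}. For cost polynomial in both $N$ and $1/\ep$, that range cannot be enlarged even by its endpoint.

For profiles that depend on $N$, the range can be much larger. If every $k$-th level has variance $k$ and the others have variance $0$, then $\beta_{\min}=\sqrt{2\ln2/k}$, whereas \eqref{e:window} holds for all $\beta<\sqrt{2\ln2}$.
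\end{rem}

For the branching random walk at and below the critical temperature, we obtain the whole tradeoff between cost and error.

\begin{thm}\label{t:brw}
Let $A(x)=x$ and $\beta_c=\sqrt{2\ln2}$. For fixed $\beta\ge\beta_c$ and $z>0$,
\[
\lim_{N\to\infty}\err\big(e^{z\beta_c\sqrt N}\big)=
\begin{cases}
\displaystyle2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2z^2},&\beta=\beta_c,\\[3ex]
\displaystyle2\sum_{k\ge1}(4k^2z^2-1)e^{-2k^2z^2},&\beta>\beta_c .
\end{cases}
\]
\end{thm}

The first series is the tail of the Kolmogorov distribution. The second is the tail of the maximum of a Brownian excursion, and does not depend on $\beta$.

The upper and lower bounds come from one construction. We compute the partition function from the leaves upwards, and at each level cap its value at the upper $1/L$-quantile. An algorithm with far fewer than $L/N$ queries is unlikely to meet a vertex where the cap is exceeded, so it misses the mass that the caps remove. A population of far more than $L$ vertices contains many that sit at the cap, and none above it. No vertex at risk of being discarded then carries much of the capped mass, so random thinning nearly preserves that mass.

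\subsection{Background and related works}

Addario-Berry and Maillard \cite{AM20}, following work of Pemantle \cite{Pem09} on search in random trees, found the hardness threshold for optimizing the CREM and raised the sampling problem. Ho and Maillard \cite{HM22} sampled subcritical branching random walks to KL divergence $o(N)$. For $\beta>\beta_c$ they proved that KL divergence negligible relative to the entropy of $\mu$ requires $e^{\Omega(\sqrt N)}$ queries. They used the excursion limit of \cite{CMM19}, and the lower bound in Theorem~\ref{t:brw} follows their idea. The matching upper bound, the limit laws and the critical case are our additions.

Ho \cite{Ho23} located the threshold for KL divergence $o(N)$ when $A'$ is bounded and Riemann integrable. Lee and Wu \cite{LW24} obtained TV guarantees for $\beta<\beta_{\min}$ and introduced the tilted laws. Legrand and Maillard \cite{LM24} analyzed beam search, and expect it to be nearly optimal among optimization algorithms of the same cost. Theorem~\ref{t:universal} proves a statement of this kind for sampling. Theorem~\ref{t:main} is also analogous to the result of Chatterjee and Diaconis \cite{CD18} that a likelihood ratio governs the sample size of importance sampling, although our lower bound covers all adaptive algorithms.

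We do not claim Algorithm~\ref{a:main} as new. It is a particle filter that resamples without replacement, in the manner of Fearnhead and Clifford \cite{FC03}, and its thinning step is the priority sampling of Duffield, Lund and Thorup \cite{DLT07}. The capped recursion is a form of the cutoff that Brunet and Derrida \cite{BD97} introduced for traveling fronts. Bounding the chance of finding a rare subtree by exposing subtrees one at a time follows \cite{AM20,HM22}. Our contribution is the proof that the filter and the lower bound meet in every tree model.

\subsection{Notation}

We write $v\preceq u$ if $v$ is a prefix of $u$. The symbols $\PP$ and $\E$ refer to all sources of randomness, and $\E'$ denotes expectation over the algorithm's coins with the disorder fixed. For a positive random variable $T$ and $0<\alpha<1$, the \textbf{upper $\alpha$-quantile} is $z=\sup\{t:\PP(T\ge t)\ge\alpha\}$. It lies in $(0,\infty)$ and satisfies
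\[
\PP(T>z)\le\alpha\le\PP(T\ge z).
\]

\subsection{Structure of the paper}

Section~\ref{s:lower} proves the lower bound in Theorem~\ref{t:main}. Section~\ref{s:upper} analyzes the sampler and completes the proofs of Theorem~\ref{t:main}, Corollary~\ref{c:equiv} and Theorem~\ref{t:universal}, with one calculation deferred to the appendix. Sections~\ref{s:window} and~\ref{s:brw} prove Theorems~\ref{t:window} and~\ref{t:brw}.

\section{Change of measure and query lower bounds}\label{s:lower}

We compare how often a Gibbs sample and an algorithm pass through a rare subtree. The first lemma is \cite[Lemma 4.3]{LW24}, together with the observation that the density is concave.

\begin{lem}\label{l:density}
The density of $\QQ_n$ with respect to $\PP_n$, evaluated at $\omega^v$, is $f_n(Z^v)$, where
\[
f_n(t)=\sum_{|v|=n}\E\left[\frac{w_vt}{w_vt+\sum_{|y|=n,\,y\ne v}w_yZ^y}\right],\qquad t>0.
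\]
The function $f_n$ is non-negative, non-decreasing and concave. Moreover, $\PP(f_n(Z^v)>L)\le1/L$ for fixed $v$ of depth $n$.
\end{lem}

\begin{proof}
We have $\QQ_n(E)=\sum_{|v|=n}\E[\one_E(\omega^v)\,w_vZ^v/\sum_{|y|=n}w_yZ^y]$. The variable $\omega^v$ has law $\PP_n$. It is independent of the weights at depth $n$ and of the other subtrees, so conditioning on it gives the formula. Each integrand is non-negative, non-decreasing and concave in $t$. The last claim is Markov's inequality, since a density has mean $1$.
\end{proof}

\begin{lem}\label{l:rare}
Let $E_0,\dots,E_{N-1}$ be events with $\PP_n(E_n)\le\alpha$. Let $\mathcal B$ be the set of leaves $u$ such that $\omega^{u[n]}\in E_n$ for some $n<N$.
\begin{enumerate}
\item For every $L\ge1$, $\ \E\mu(\mathcal B)\le\PP(R>L)+NL\alpha$.
\item The output law of any $q$-query algorithm satisfies $\E\nu(\mathcal B)\le N(q+1)\alpha$.
\end{enumerate}
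\end{lem}

\begin{proof}
For the first part,
\[
\E\mu(\mathcal B)=\PP(U\in\mathcal B)\le\PP(R>L)+\sum_{n<N}\QQ_n\big(E_n\cap\{f_n\le L\}\big),
\]
and each summand is at most $L\alpha$.

For the second part, fix $n$. Condition on the algorithm's coins and on all $Y_v$ with $|v|\le n$. Say that the algorithm \emph{opens} a vertex $v$ of depth $n$ when it first queries or outputs a vertex $u\succeq v$. Whether an $i$-th vertex is opened, and which one, is determined by the subtrees opened earlier. The subtrees at depth $n$ are i.i.d., so the $i$-th opened subtree has conditional law $\PP_n$. At most $q+1$ vertices are opened. Hence the output $u$ satisfies $\omega^{u[n]}\in E_n$ with probability at most $(q+1)\alpha$. Now sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
Take $E_n=\{f_n>L\}$ and $\alpha=1/L$. Then $\E\mu(\mathcal B)=\PP(R>L)$. Since $\TV(\nu,\mu)\ge\mu(\mathcal B)-\nu(\mathcal B)$, Lemma~\ref{l:rare}(2) gives the claim.
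\end{proof}

\section{Priority sampler}\label{s:upper}

We first bound the relative variance of one thinning step. We then apply this bound to the capped partition function, and compare the result with Lemma~\ref{l:rare}.

\subsection{One thinning step}

Let $(x_v)_{v\in C}$ be positive numbers, where $|C|>K$. Form the priorities and the threshold $\tau$ as in Algorithm~\ref{a:main}, and set
\[
\wh x_v=\max\{x_v,\tau\}\,\one\{x_v/\zeta_v>\tau\}.
\]
That these variables are unbiased and uncorrelated is due to \cite{DLT07}; we include the argument.

\begin{lem}\label{l:step}
We have $\E\wh x_v=x_v$. If $K\ge2$, there are numbers $\pi_v\in[0,1]$, depending only on $(x_v)$ and $K$, such that $\sum_v\pi_v=K-1$ and, for every $y\in(0,1]^C$,
\[
\Var\left(\frac{\sum_v\wh x_vy_v}{\sum_vx_vy_v}\right)\le\frac1{\sum_v\pi_vy_v}.
\]
\end{lem}

\begin{proof}
Let $\tau_v$ be the $K$-th largest priority in $C\setminus\{v\}$. Then $v$ is kept exactly when its priority exceeds $\tau_v$, and in that case $\tau=\tau_v$. Given the other priorities, $\wh x_v$ therefore equals $\max\{x_v,\tau_v\}$ with probability $\min\{1,x_v/\tau_v\}$, and is zero otherwise. For every $K\ge1$ this gives
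\begin{equation}\label{e:moments}
\E\wh x_v=x_v,\qquad \Var\wh x_v\le x_v\,\E\tau_v .
\end{equation}

Now let $K\ge2$. Two items $v\ne v'$ are both kept exactly when both priorities exceed the $(K-1)$-th largest priority in $C\setminus\{v,v'\}$, which then equals $\tau$. Conditioning on the remaining priorities gives $\E[\wh x_v\wh x_{v'}]=x_vx_{v'}$.

Choose $t>0$ so that the numbers $\pi_v=\min\{1,x_v/t\}$ sum to $K-1$. We claim that $\E\tau_v\le t$. Call an item light if $x_v<t$, and let $h$ be the number of items that are not light. Light items exist because $|C|>K$, so $h<K-1$. Their total weight is $(K-1-h)t$. Let $\tau^*$ be the $(K-h)$-th largest priority of a light item. At least $K-h$ of the $K$ largest priorities belong to light items, so $\tau_v\le\tau^*$.

Apply thinning with width $K-1-h$ to the light items alone. Its threshold is $\tau^*$, so each of the $K-1-h$ survivors receives weight at least $\tau^*$. Unbiasedness gives $(K-1-h)\E\tau^*\le(K-1-h)t$, which proves the claim.

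By \eqref{e:moments} and $y_v^2\le y_v$, we now have $\Var(\sum_v\wh x_vy_v)\le t\sum_vx_vy_v$. Divide by $(\sum_vx_vy_v)^2$ and use $x_v\ge t\pi_v$.
\end{proof}

\subsection{The capped partition function}

\begin{df}
Fix $L>1$. Set $\wt Z^u=1$ at the leaves, and $z_N=1$. For $|v|=n<N$, define recursively
\[
T^v=e^{\beta Y_{v0}}\wt Z^{v0}+e^{\beta Y_{v1}}\wt Z^{v1},\qquad \wt Z^v=\min\{T^v,z_n\},
\]
where $z_n$ is the upper $1/L$-quantile of $T^v$. Let $\wt Z=\wt Z^\phi$ and $\Theta_L=\wt Z/Z\in(0,1]$.
\end{df}

The caps $z_n$ are deterministic and appear only in the analysis. Let $\mathcal B_L$ be the set of leaves that have a proper ancestor $v$ with $T^v>z_{|v|}$. This set has the form considered in Lemma~\ref{l:rare}, with $\alpha=1/L$.

Induction from the leaves shows that $\sum_{u\succeq v,\,u\notin\mathcal B_L}w_u\le w_v\wt Z^v$, where the sum is over leaves. Indeed, the sum is empty if $T^v>z_{|v|}$, and otherwise $\wt Z^v=T^v$. At the root this reads
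\begin{equation}\label{e:theta}
1-\mu(\mathcal B_L)\le\Theta_L .
\end{equation}
The next lemma shows that the sampler recovers nearly all of the capped mass.

\begin{lem}\label{l:key}
For every tree model, $L>1$ and $K\ge2$,
\[
\E\big(1-\wh Z/\wt Z\big)_+\le3\sqrt{NL/(K-1)} .
\]
\end{lem}

\begin{proof}
Define the capped mass before and after the $n$-th thinning, and their ratio:
\[
M_n^-=\sum_{v\in C_n}x_v\wt Z^v,\qquad M_n=\sum_{v\in B_n}\wh w_v\wt Z^v,\qquad r_n=M_n/M_n^- .
\]
Then $M_0=\wt Z$ and $M_N=\wh Z$. Also $M_n^-=\sum_{v\in B_{n-1}}\wh w_vT^v\ge M_{n-1}$. Hence
\begin{equation}\label{e:product}
\wh Z/\wt Z\ge\prod_{n=1}^Nr_n .
\end{equation}

Let $\mathcal G_n$ be generated by the entire disorder and the coins of the first $n$ rounds. If $|C_n|>K$, take $(\pi_v)_{v\in C_n}$ from Lemma~\ref{l:step} and set
\[
H_n=\sum_{v\in C_n}\pi_v\,\wt Z^v/z_n .
\]
Otherwise $r_n=1$, and we set $H_n=\infty$. The variable $H_n$ is $\mathcal G_{n-1}$-measurable. Lemma~\ref{l:step} with $y_v=\wt Z^v/z_n$ gives
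\begin{equation}\label{e:increments}
\E[r_n\mid\mathcal G_{n-1}]=1,\qquad\Var(r_n\mid\mathcal G_{n-1})\le1/H_n .
\end{equation}

To bound $H_n$ from below, condition instead on the disorder up to depth $n$ and the coins of the first $n-1$ rounds. This fixes $C_n$ and $(\pi_v)$. The variables $\wt Z^v/z_n$, $v\in C_n$, remain independent. They lie in $(0,1]$, and each equals $1$ with probability at least $1/L$. So when $|C_n|>K$, the conditional mean of $H_n$ is at least $\lambda:=(K-1)/L$, and its conditional variance is at most its conditional mean. Chebyshev's inequality gives
\begin{equation}\label{e:H}
\PP(H_n<\lambda/2)\le4/\lambda .
\end{equation}

Let $\Pi$ be the product of those $r_n$ for which $H_n\ge\lambda/2$. By \eqref{e:increments}, $\E\Pi=1$ and $\E\Pi^2\le(1+2/\lambda)^N$. Put $b=N/\lambda$. Since $\E(1-\Pi)_+=\frac12\E|1-\Pi|$, \eqref{e:product} and \eqref{e:H} yield
\[
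\E\big(1-\wh Z/\wt Z\big)_+\le\E(1-\Pi)_++4b\le\tfrac12\sqrt{e^{2b}-1}+4b .
\]
For $b\le1/9$ this is at most $\sqrt b+\frac43\sqrt b\le3\sqrt b$. For $b>1/9$ the lemma is trivial.
\end{proof}

\subsection{Optimality}

The single random variable $\Theta_L$ controls every divergence from both sides.

\begin{lem}\label{l:sandwich}
For every realization of the disorder, every $\gamma\ge0$ and every probability measure $\nu$ on the leaves,
\begin{align}
D_\gamma(\nu\|\mu)&\ge(1-\gamma\Theta_L)_+-\nu(\mathcal B_L),\label{e:lower}\\
D_\gamma(\wh\mu_K\|\mu)\le\E'\big(1-\gamma\wh Z/Z\big)_+&\le(1-\gamma\Theta_L)_++\E'\big(1-\wh Z/\wt Z\big)_+ .\label{e:upper}
\end{align}
\end{lem}

\begin{proof}
By \eqref{e:theta},
\[
D_\gamma(\nu\|\mu)\ge\nu(\mathcal B_L^c)-\gamma\mu(\mathcal B_L^c)\ge1-\gamma\Theta_L-\nu(\mathcal B_L).
\]
Together with $D_\gamma\ge0$, this proves \eqref{e:lower}.

Set $\wh w_v=0$ for $v\notin B_{|v|}$. Applying the unbiasedness in Lemma~\ref{l:step} at each level gives $\E'\wh w_u=w_u$ for every leaf $u$. Since $\wh\mu_K(u)=\E'[\wh w_u/\wh Z]$, Jensen's inequality gives
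\[
D_\gamma(\wh\mu_K\|\mu)=\sum_u\Big(\E'\Big[\frac{\wh w_u}{\wh Z}\Big(1-\frac{\gamma\wh Z}Z\Big)\Big]\Big)_+\le\E'\Big(1-\frac{\gamma\wh Z}Z\Big)_+ .
\]
Finally, $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. Take $x=\gamma\Theta_L$ and $y=\wh Z/\wt Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(2)]
Use the caps with parameter $L'=2NL/\eta$. By \eqref{e:theta} and Lemma~\ref{l:rare}(1),
\[
\E(1-\Theta_{L'})\le\E\mu(\mathcal B_{L'})\le\PP(R>L)+\eta/2 .
\]
The assumption on $K$ gives $3\sqrt{NL'/(K-1)}\le\eta/2$. Apply \eqref{e:upper} with $\gamma=1$, and then Lemma~\ref{l:key}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:equiv}]
Assume (1). Let $n<N$ and $\PP_n(E)=\alpha\in(0,1)$; the other cases of \eqref{e:contig} are immediate from Lemma~\ref{l:density}. Apply Lemma~\ref{l:rare}(2) with $E_n=E$ and all other events empty. Since $\E\mu(\mathcal B)=\QQ_n(E)$, we get
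\[
\QQ_n(E)\le\ep+2N(N/\ep)^C\alpha .
\]
Choosing $\ep=\alpha^{1/(C+1)}$ proves (2).

Conversely, (2) gives $\PP(R>L)\le\sum_{n<N}\QQ_n(f_n>L)\le N^{C+1}L^{-c}$. This is at most $\ep/2$ for some $L=(N/\ep)^{O(1)}$. Apply Theorem~\ref{t:main}(2) with $\eta=\ep/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:universal}]
Take $L=2N(q+1)/\eta$. By Lemma~\ref{l:sandwich},
\[
\Delta:=\sup_{\gamma\ge0}\big[D_\gamma(\wh\mu_K\|\mu)-D_\gamma(\nu\|\mu)\big]\le\nu(\mathcal B_L)+\E'\big(1-\wh Z/\wt Z\big)_+ .
\]
Each term on the right has expectation at most $\eta/2$, by Lemmas~\ref{l:rare}(2) and~\ref{l:key}. This is the first claim.

Since $\E'\wh Z=Z$, we have $\frac12\E|\wh Z/Z-1|=\E(1-\wh Z/Z)_+$. The second claim follows in the same way from Lemma~\ref{l:sandwich} at $\gamma=1$.

For the third, put $J=\max_u\ln(1/\mu(u))$. Then $J\le N\ln2+2\beta\max_u|X_u|$. When $a(N)=N$, a Gaussian union bound gives $\|2+J\|_2\le C(1+\beta)N$. By Lemma~\ref{l:kl} and Cauchy--Schwarz, the expected difference of the KL divergences is at most $\sqrt{\E\Delta}\,\|2+J\|_2$.
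\end{proof}

\section{Threshold for polynomial contiguity}\label{s:window}

We prove Theorem~\ref{t:window} by showing that \eqref{e:contig} and \eqref{e:window} are equivalent. No algorithm appears in this section. Write
\[
s_k=\beta^2\big(a(k)-a(k-1)\big),\qquad S(n,m)=s_{n+1}+\dots+s_{n+m}.
\]

\subsection{Subcritical windows}

The moment estimate below is a standard spine computation, and is a variant of the moment bound in \cite{LW24}. Concavity of $f_n$ turns it into contiguity.

\begin{lem}\label{l:suff}
Condition \eqref{e:window} implies \eqref{e:contig}.
\end{lem}

\begin{proof}
Choose $p\in(1,2]$ with $p(2\ln2-c)\le2\ln2$. Fix $v$ of depth $n$. For $y\succeq v$ of depth $n+m$, let $\bar w_y=2^{-m}e^{-S(n,m)/2}w_y/w_v$. Then $W=Z^v/\E Z^v$ is the sum of $\bar w_u$ over the leaves $u\succeq v$.

Condition on the labels along the path to such a leaf $u$. The subtree that branches off the path at $y$ contributes $\bar w_y/2$ to the conditional mean of $W$. So this mean is at most $\sum_{v\preceq y\preceq u}\bar w_y$. The map $t\mapsto t^{p-1}$ is concave and subadditive, and therefore
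\begin{align*}
\E W^p=\sum_u\E[\bar w_uW^{p-1}]
&\le\sum_u\sum_{v\preceq y\preceq u}\E[\bar w_u\bar w_y^{p-1}]
=\sum_{y\succeq v}\E\bar w_y^p\\
&=\sum_{m=0}^{N-n}\exp\Big((p-1)\big(\tfrac p2S(n,m)-m\ln2\big)\Big)\le(N+1)N^C .
\end{align*}

Let $t_0=(2\E W^p)^{1/(p-1)}$. For $t\ge t_0$ we have $\E\min\{W,t\}\ge1-t^{1-p}\E W^p\ge\frac12$. Put $\bar f(t)=f_n(t\,\E Z^v)$. By Lemma~\ref{l:density}, $\bar f(W)\ge\bar f(t)\min\{W/t,1\}$. Taking expectations gives $\bar f(t)\le2t$ for $t\ge t_0$. Hence $\bar f(W)\le2\max\{W,t_0\}$, and $\|\bar f(W)\|_p\le N^{O(1)}$. H\"older's inequality now gives \eqref{e:contig} with exponent $1-1/p$.
\end{proof}

\subsection{Critical and supercritical windows}

If \eqref{e:window} fails, we find two adjacent long windows on which the variance is nearly homogeneous and at least critical. Contiguity forces the Gibbs path to cross both at the maximal speed. We then move energy from the first window to the second, and show that the resulting excess speed occurs too often.

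\begin{lem}\label{l:zoom}
Suppose that $s_k\le\beta^2\Lambda$ for all $k$ and $N$, and that \eqref{e:window} fails for all $c,C>0$. Then there is $s\ge2\ln2$ such that, along a sequence $N\to\infty$, there are $n_0,\ell$ with $n_0+2\ell\le N$, $\ \ell/\ln N\to\infty$, and
\begin{equation}\label{e:linear}
\max_{0\le k\le2\ell}|S(n_0,k)-sk|=o(\ell).
\end{equation}
\end{lem}

\begin{proof}
For each $j\ge1$ choose $N,n,m$ with $S(n,m)>(2\ln2-1/j)m+j\ln N$. Since $S(n,m)\le\beta^2\Lambda m$, we have $m/\ln N\to\infty$, and hence $N\to\infty$.

By Arzel\`a--Ascoli, a subsequence of the functions $F_j(x)=S(n,\lfloor xm\rfloor)/m$ converges uniformly on $[0,1]$ to a Lipschitz function $F$. It satisfies $F(1)-F(0)\ge2\ln2$, so it has a derivative $s\ge2\ln2$ at some $x_0\in(0,1)$. Let $h_j\to0$ so slowly that $\|F_j-F\|_\infty+(\ln N)/m=o(h_j)$. Take $n_0=n+\lfloor x_0m\rfloor$ and $\ell=\lfloor h_jm\rfloor$.
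\end{proof}

Fix such a sequence and put $\rho=\sqrt{2s\ln2}$, so that $\rho\le s$. For a leaf $u$ and $i\in\{1,2\}$, let
\[
G_i(u)=\beta\big(X_{u[n_0+i\ell]}-X_{u[n_0+(i-1)\ell]}\big).
\]
We use three standard facts about centered Gaussian vectors.
\begin{enumerate}
\item[(a)] The binary branching random walk with $\mathcal N(0,s)$ steps has expected maximum $(\rho+o(1))m$ at depth $m$ \cite[Theorem 3.1]{BK04}.
\item[(b)] If two covariance matrices of size $M$ differ entrywise by at most $d$, the expected maxima differ by at most $2\sqrt{d\ln M}$ \cite{Cha05}.
\item[(c)] If all variances are at most $\sigma^2$, the maximum falls below its mean by more than $t$ with probability at most $e^{-t^2/(2\sigma^2)}$ (Gaussian concentration).
\end{enumerate}

\begin{lem}\label{l:speed}
In the setting of Lemma~\ref{l:zoom}, suppose that \eqref{e:contig} holds with exponent $c$. Then for $i=1,2$ and fixed $\delta>0$,
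\begin{equation}\label{e:fast}
\PP\big(G_i(U)\ge(\rho+\delta)\ell\big)\le e^{-c\rho\delta\ell/s+o(\ell)} .
\end{equation}
Moreover, $G_i(U)/\ell\to\rho$ in probability.
\end{lem}

\begin{proof}
Let $n=n_0+(i-1)\ell$ and fix $v$ of depth $n$. Below, $y$ ranges over the descendants of $v$ at depth $n+\ell$, and $g_y=\beta(X_y-X_v)$. Since $\ln2=\rho^2/(2s)$,
\[
\PP\big(\max_yg_y\ge(\rho+\delta)\ell\big)\le2^\ell e^{-(\rho+\delta)^2\ell/(2s)+o(\ell)}\le e^{-\rho\delta\ell/s+o(\ell)} .
\]
As $N^C=e^{o(\ell)}$, \eqref{e:contig} gives \eqref{e:fast}.

For the lower tail, let $0<\delta<\rho$, $\ \theta=(\rho-\delta)/s\in(0,1)$ and $\kappa=\delta^2/(8s)$. Call $y$ slow if $g_y\le(\rho-\delta)\ell$. Then
\[
\E\sum_{y\text{ slow}}e^{g_y}\le2^\ell e^{(1-\theta)(\rho-\delta)\ell}\,\E e^{\theta g_y}
=\exp\Big(\Big[\rho-\delta+\frac{2\rho\delta-\delta^2}{2s}\Big]\ell+o(\ell)\Big)\le e^{(\rho-4\kappa)\ell+o(\ell)},
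\]
where the last step uses $\rho\le s$. By Markov's inequality, outside an event of probability $e^{-\Omega(\ell)}$,
\begin{equation}\label{e:slow}
\sum_{y\text{ slow}}e^{g_y}\le e^{(\rho-3\kappa)\ell}.
\end{equation}

Next fix $\alpha\in(0,1)$ with $\alpha\rho<\kappa$ and $\alpha\ln2<\kappa^2/(2s)$, and let $k=\lfloor\alpha\ell\rfloor$. For each $x\succeq v$ of depth $n+k$, facts (a) and (b) together with \eqref{e:linear} give
\[
\E\max_{y\succeq x}g_y=(1-\alpha)\rho\ell+o(\ell).
\]
Apply (c) with $t=\kappa\ell$ and take a union bound over $x$. Outside an event of probability $e^{-\Omega(\ell)}$, each $x$ has a descendant $y$ with $g_y\ge(\rho-2\kappa)\ell$. There are then at least $2^k$ such vertices $y$.

Let $z$ be the upper $2^{-k/2}$-quantile of $Z^y$. The variables $Z^y$ are i.i.d.\ and independent of $(g_y)$. So, except with probability $\exp(-2^{k/2})$, one of these $2^k$ vertices has $Z^y\ge z$. In that case
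\begin{equation}\label{e:big}
Z^v\ge z\,e^{(\rho-2\kappa)\ell}.
\end{equation}

Let $E$ be the event that \eqref{e:slow} or \eqref{e:big} fails. It depends only on $\omega^v$, and $\PP_n(E)=e^{-\Omega(\ell)}$. Given the disorder and $U[n]=v$, the vertex $U[n+\ell]$ equals $y$ with probability $e^{g_y}Z^y/Z^v$. Outside $E$, the slow vertices with $Z^y\le z$ have total probability at most $e^{-\kappa\ell}$. Hence
\[
\PP\big(G_i(U)\le(\rho-\delta)\ell\big)\le\QQ_n(E)+e^{-\kappa\ell}+\QQ_{n+\ell}(Z^y>z).
\]
The first and last terms tend to zero by \eqref{e:contig}.
\end{proof}

The final step deforms the disorder, in the spirit of Mermin--Wagner arguments \cite{Pfi81}.

\begin{proof}[Proof of Theorem~\ref{t:window}]
By Lemma~\ref{l:suff}, it remains to reach a contradiction when \eqref{e:contig} holds and \eqref{e:window} fails. By Lemma~\ref{l:speed}, there is a deterministic $d=o(\ell)$ such that the random set
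\[
\mathcal T=\{u:|G_1(u)-\rho\ell|\le d,\ |G_2(u)-\rho\ell|\le d\}
\]
satisfies $\PP(U\in\mathcal T)\to1$.

Fix $0<\delta<c\rho/2$ and a leaf $u$. Let $S_1=S(n_0,\ell)$ and $S_2=S(n_0+\ell,\ell)$. Shift $\beta Y_{u[k]}$ by
\[
h_k=\begin{cases}-\delta\ell s_k/S_1,&n_0<k\le n_0+\ell,\\ \phantom{-}\delta\ell s_k/S_2,&n_0+\ell<k\le n_0+2\ell,\end{cases}
\]
and leave all other labels unchanged. The partial sums of $(h_k)$ are non-positive and the total is zero. Thus $w_u$ is unchanged and no other leaf gains weight. It follows that the shift does not decrease $\mu(u)$. It increases $G_2(u)$ by $\delta\ell$.

The Gaussian density of the shifted disorder, divided by that of the original disorder, is
\[
\exp\left(\delta\ell\Big(\frac{G_1(u)}{S_1}-\frac{G_2(u)}{S_2}\Big)-\frac{\delta^2\ell^2}2\Big(\frac1{S_1}+\frac1{S_2}\Big)\right).
\]
(Labels of variance zero are not shifted.) By \eqref{e:linear}, this ratio equals $e^{-\delta^2\ell/s+o(\ell)}$ uniformly on $\{u\in\mathcal T\}$. Changing variables, we obtain
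\[
\E\big[\mu(u)\one\{G_2(u)\ge(\rho+\delta/2)\ell\}\big]\ge e^{-\delta^2\ell/s+o(\ell)}\,\E\big[\mu(u)\one\{u\in\mathcal T\}\big].
\]
Sum over $u$ and compare with \eqref{e:fast}:
\[
e^{-\delta^2\ell/s+o(\ell)}\le\PP\big(G_2(U)\ge(\rho+\delta/2)\ell\big)\le e^{-c\rho\delta\ell/(2s)+o(\ell)} .
\]
This contradicts $\delta<c\rho/2$.
\end{proof}

\section{Maximal tilt of the branching random walk}\label{s:brw}

Let $A(x)=x$ and $\beta\ge\beta_c$. Set $V(v)=\beta_c(\beta_c|v|-X_v)$. Then $\E\sum_{|v|=n}e^{-V(v)}=1$ for every $n$, and $\mu(u)\propto e^{-(\beta/\beta_c)V(u)}$. The process $V$ is a branching random walk in the boundary case, with $\E\sum_{|v|=1}V(v)^2e^{-V(v)}=\beta_c^2$. We use the following known results.
\begin{enumerate}
\item[(A)] With $V_*=\min_{|u|=N}V(u)$, the sequence $V_*-\frac32\ln N$ is tight \cite{Aid13}.
\item[(B)] The path $\big(V(U[\lfloor tN\rfloor])/(\beta_c\sqrt N)\big)_{0\le t\le1}$ converges in law in the Skorokhod topology. The limit is a Brownian meander if $\beta=\beta_c$ \cite[Theorem 1.2]{Mad16}, and a normalized Brownian excursion if $\beta>\beta_c$ \cite[Theorem 1.1 and Remark 1.2]{CMM19}.
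\item[(C)] If $\mathsf b$ is a Brownian bridge and $\mathsf l$ is its local time at zero, then $|\mathsf b|+\mathsf l$ is a Brownian meander \cite{BY88,BP94}.
\end{enumerate}
We compare $\ln R$ with the largest drop of $V$ along the Gibbs path. For a leaf $u$, let
\[
\Gamma(u)=\max_{0\le n\le k\le N}\big(V(u[n])-V(u[k])\big).
\]

\begin{lem}\label{l:drop}
For all $x>0$ and $L\ge1$,
\begin{align*}
\PP(\Gamma(U)>x)&\le\PP(R>L)+N^2Le^{-x},\\
\PP(R>L)&\le\PP(\Gamma(U)>x)+\PP(V_*>2\ln N)+N^3\sqrt{(N+1)e^x/L}.
\end{align*}
\end{lem}

\begin{proof}
For $y\succeq v$, write $V_v(y)=V(y)-V(v)$. Let $E_n$ be the event, for a vertex $v$ of depth $n$, that $V_v(y)<-x$ for some $y\succeq v$. Markov's inequality at each depth gives $\PP_n(E_n)\le Ne^{-x}$. The first bound follows from Lemma~\ref{l:rare}(1).

For the second bound, let $W^v$ be the sum of $e^{-V_v(u)}$ over those leaves $u\succeq v$ for which $V_v(y)\ge-x$ whenever $v\preceq y\preceq u$. Group pairs of leaves by their last common ancestor $y$, and keep only the constraint at $y$. This gives
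\[
\E(W^v)^2\le\sum_{y\succeq v}\E\big[e^{-2V_v(y)}\one\{V_v(y)\ge-x\}\big]\le(N+1)e^x .
\]
Since $\beta\ge\beta_c$, on the event $\{V_*\le2\ln N\}$ every leaf satisfies
\[
\mu(u)\le e^{-(\beta/\beta_c)(V(u)-V_*)}\le e^{-(V(u)-V_*)}\le N^2e^{-V(u)} .
\]
Hence, for each $n<N$,
\begin{align*}
\PP\big(f_n(Z^{U[n]})>L,\ \Gamma(U)\le x,\ V_*\le2\ln N\big)
&\le N^2\,\E\sum_{|v|=n}e^{-V(v)}W^v\one\{f_n(Z^v)>L\}\\
&\le N^2\sqrt{(N+1)e^x/L}.
\end{align*}
The last step uses the independence of $V(v)$ and $\omega^v$, Cauchy--Schwarz, and Lemma~\ref{l:density}. Now sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:brw}]
The largest drop is a continuous functional of the path. By (B), $\Gamma(U)/(\beta_c\sqrt N)$ converges in law to the largest drop $\Gamma_\infty$ of the limiting process.

An excursion is non-negative and ends at zero, so its largest drop is its maximum. The tail of this maximum is the second series in the theorem \cite{Ken76}. For the meander we use (C). The minimum of $|\mathsf b|+\mathsf l$ over $[t,1]$ is $\mathsf l_t$, attained at the first zero of $\mathsf b$ in $[t,1]$. So the largest drop is $\sup|\mathsf b|$, whose tail is Kolmogorov's series. In both cases the law of $\Gamma_\infty$ is continuous.

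Apply Lemma~\ref{l:drop} with $\ln L=z\beta_c\sqrt N$ and $x=\ln L\pm8\ln N$. All error terms tend to zero, by (A). Hence $\PP(\ln R>z\beta_c\sqrt N)\to\PP(\Gamma_\infty>z)$ for every $z>0$.

Finally let $q=e^{z\beta_c\sqrt N}$. For large $N$, Theorem~\ref{t:main} with $\eta=1/N$ gives
\[
\PP(R>N^2q)-\frac2N\le\err(q)\le\PP(R>q/N^7)+\frac1N .
\]
Both sides converge to $\PP(\Gamma_\infty>z)$.
\end{proof}

\section{Conclusion}

In every tree model, the likelihood ratio between the tilted and the original disorder determines the cost of sampling, up to a factor polynomial in the depth and the inverse slack in the error. A question about all adaptive algorithms thus becomes a question about one Gibbs sample. We have not optimized the polynomial factor, so our bounds do not give the exact degree of the polynomial at high temperature. The lower bound in Theorem~\ref{t:window} concerns cost polynomial in both $N$ and $1/\ep$. At a fixed error the cost is governed by the quantiles of $R$, which we have computed only for the branching random walk with $\beta\ge\beta_c$.

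The proofs rely on unexplored subtrees at the same depth being independent and identically distributed. In mean-field spin glasses, the models obtained by fixing different initial spins share their couplings. It would be interesting to know whether a failure of contiguity obstructs a natural class of samplers there as well.

\appendix

\section{Calculations}

\begin{lem}\label{l:kl}
Let $\nu,\nu',\mu$ be probability measures on a finite set, with $\min_u\mu(u)=e^{-J}>0$. Let $\Delta=\sup_{\gamma\ge0}[D_\gamma(\nu'\|\mu)-D_\gamma(\nu\|\mu)]$. Then $\Delta\in[0,1]$ and
\[
\KL(\nu'\|\mu)-\KL(\nu\|\mu)\le(2+J)\sqrt\Delta .
\]
\end{lem}

\begin{proof}
The first claim holds because $D_0=1$ and $0\le D_\gamma\le1$. For $x\ge0$,
\[
x\ln x-x+1=\int_0^1(\gamma-x)_+\frac{d\gamma}\gamma+\int_1^\infty(x-\gamma)_+\frac{d\gamma}\gamma .
\]
Substituting $x=\nu(u)/\mu(u)$ and averaging over $\mu$ gives
\[
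\KL(\nu\|\mu)=\int_0^\infty\big[D_\gamma(\nu\|\mu)-(1-\gamma)_+\big]\frac{d\gamma}\gamma .
\]
The bracket lies in $[0,\gamma]$ and vanishes for $\gamma\ge e^J$. The same is true for $\nu'$. So the difference of the two divergences is at most
\[
\int_0^{e^J}\min\{\gamma,\Delta\}\frac{d\gamma}\gamma=\Delta\Big(1+\ln\frac1\Delta+J\Big)\le(2+J)\sqrt\Delta .\qedhere
\]
\end{proof}

\end{document}
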